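# Distributed Dual Linear SVM with Line Search: A Linear Rate Independent of Sample Size, Dimension, and Number of Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed dual methods for the hinge-loss support vector machine (SVM) converge linearly, but the known rates contain an error-bound constant whose growth with the data is uncontrolled. We determine the rate, up to logarithmic factors, when the instances are independent and do not concentrate near the margin. Let $\kappa=\rho/\lambda$, where $\lambda$ is the regularization parameter and $\rho$ bounds the density of the margins. On $K$ machines, the block-diagonal method of Lee & Roth (2015) needs $\tilde O(\kappa\min\{K,\kappa\}\log(1/\epsilon))$ communication rounds. The bound holds from every starting point and for every accuracy. It does not involve the number of instances or features, and it stays bounded as $K$ grows. The line search is responsible for the last property: the corresponding fixed-step methods can need $\Omega(K\log(1/\epsilon))$ rounds when $\kappa$ is constant. Our main tool is a proof that the dual objective, although singular, has global quadratic growth with constant $\tilde O(\kappa)$.

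## 1. Introduction

Linear SVMs are often trained on data stored across many machines, and the number of communication rounds then largely decides the training time. Given instances $(x_i,y_i)\in\mathbf R^n\times\{-1,1\}$, $i=1,\dots,l$, put $z_i=y_ix_i$ and scale the data so that $\|z_i\|\le1$. The hinge-loss SVM is

$$\min_{w}\quad f^P(w)\equiv\frac12\|w\|^2+C\sum_{i=1}^l(1-z_i^Tw)_+ .\tag{1}$$

Dividing by $Cl$ gives the average loss with regularization parameter $\lambda=1/(Cl)$. With $Z=[z_1,\dots,z_l]$, $Q=Z^TZ$, and $e$ the all-ones vector, the dual is

$$\min_{\alpha\in[0,C]^l}\quad f(\alpha)\equiv\frac12\alpha^TQ\alpha-e^T\alpha.\tag{2}$$

Lee & Roth (2015) solve (2) on $K$ machines by minimizing a block-diagonal model of $f$, followed by a line search that costs $O(1)$ extra communication. They prove an $O(\log(1/\epsilon))$ bound on the number of rounds. Their supplement further argues that, after scaling, this number does not depend on $l$ or $n$.

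Two questions remain open after that work. First, the constant in the bound contains $\|Q\|$ and a Hoffman-type constant, so independence of $l$ and $n$ does not follow from the proof. The known bounds that are free of $l$ and $n$, such as $O(1/(\lambda\epsilon))$ in Ma et al. (2015), are sublinear. Second, fixed-step methods also converge linearly under the same error bound (Lee & Chang, 2020), so linear convergence alone does not show what the line search gains.

We answer both questions for random data. Let $\rho$ bound the density of the margins near $1$, in the sense of Assumption 1 below, and let $\kappa=\rho/\lambda$. The notation $\tilde O$ hides powers of $\log\kappa$ and the dependence on the failure probability, and nothing else.

- **Growth.** The objective (2) grows quadratically in the norm used by block-diagonal methods, with constant $\tilde O(\kappa)$. This is the order that a $\rho$-smooth loss would guarantee, yet the problem is neither smoothed nor perturbed.
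- **Rate.** The unmodified method of Lee and Roth needs $\tilde O(\kappa\min\{K,\kappa\}\log(1/\epsilon))$ rounds, even with inexact local solvers. For a fixed distribution and fixed $\lambda$, this is bounded uniformly in $l$ and $K$.
- **Tightness.** The factor $\kappa\min\{K,\kappa\}$ cannot be improved for the exact line search.
- **Separation.** The fixed-step methods DisDCA and DSVM-AVE can be slower by a factor of order $K$, even in one dimension with constant $\kappa$.

Section 2 gives the algorithm and the upper bounds, and Section 3 compares them with earlier work. Section 4 proves the lower bounds, and Section 5 concludes. The main probabilistic argument is in the supplementary materials.

## 2. Block-Diagonal Optimization on Random Data

We first fix notation. Machine $k$ holds the index set $J_k$, and $\pi(i)=k$ means $i\in J_k$. Subscripts by index sets denote sub-vectors, columns of $Z$, or principal sub-matrices. We write $\|d\|_B^2=d^TBd$, and $a\lesssim b$ means $a\le cb$ for an absolute constant $c$.

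The matrix $\tilde Q$ keeps the entries $Q_{ij}$ with $\pi(i)=\pi(j)$ and is zero elsewhere. Thus

$$\|d\|_{\tilde Q}^2=\sum_k\|Z_{J_k}d_{J_k}\|^2,\qquad Q\preceq K\tilde Q .$$

Let $\alpha^*$ be the minimum-norm solution of (2), and put

$$w^*=Z\alpha^*,\qquad g^*=\nabla f(\alpha^*)=Z^Tw^*-e,\qquad \operatorname{err}(\alpha)=f(\alpha)-f(\alpha^*).$$

Instances near the margin are counted by

$$I(h)=\{i:|g_i^*|\le h\},\qquad N(h)=|I(h)|,\qquad N_k(h)=|I(h)\cap J_k|.$$

Optimality over a box gives $g_i^*(\alpha_i-\alpha_i^*)\ge0$ for every $i$ and every feasible $\alpha$. Hence

$$\operatorname{err}(\alpha)=\frac12\|Zd\|^2+\sum_i|g_i^*||d_i|,\qquad d=\alpha-\alpha^*.\tag{3}$$

### 2.1. Algorithm and Data Model

Let $H=\tilde Q+\tau I$ with $0<\tau\le1$. At a feasible $\alpha$, the sub-problem is

$$\min_{\Delta:\ \alpha+\Delta\in[0,C]^l}\quad q(\Delta)\equiv\nabla f(\alpha)^T\Delta+\frac12\|\Delta\|_H^2.\tag{4}$$

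Once $w=Z\alpha$ is known, (4) splits over the machines. We allow it to be solved with relative quality $\nu\in(0,1]$, where $\nu=1$ means an exact solution.

**Algorithm 1** (Lee & Roth, 2015). Start from a feasible $\alpha^0$ and $w^0=Z\alpha^0$. For $t=0,1,\dots$:

1. Find a feasible $\Delta$ for (4) at $\alpha^t$ with $q(\Delta)\le\nu\min q$.
2. Communicate $Z\Delta$ and $O(1)$ scalars.
3. Choose $\eta$ by one of two rules.
   - *Exact:* minimize $f(\alpha^t+\eta\Delta)$ over feasible $\eta\ge0$.
   - *Armijo:* for fixed $\beta,\sigma\in(0,1)$, take the largest $\eta\in\{1,\beta,\beta^2,\dots\}$ with $f(\alpha^t+\eta\Delta)-f(\alpha^t)\le\sigma\eta\nabla f(\alpha^t)^T\Delta$.
4. Set $\alpha^{t+1}=\alpha^t+\eta\Delta$ and $w^{t+1}=w^t+\eta Z\Delta$.

Two fixed-step methods have the same form, and we consider them with exact local solutions. DSVM-AVE (Pechyony et al., 2011) uses $H=\tilde Q$ and $\eta=1/K$. The practical variant of DisDCA (Yang, 2013), which is the standard setting of CoCoA+ (Ma et al., 2015), uses $H=K\tilde Q$ and $\eta=1$.

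**Data model.** A map $W:\mathbf R^n\to\mathbf R^n$ is *monotone* if $(W(z)-W(z'))^T(z-z')\ge0$ for all $z,z'$.

**Assumption 1.** *The vectors $z_1,\dots,z_l$ are independent, with $\|z_i\|\le1$. For every $i$, every monotone $C$-Lipschitz map $W$, and every $t>0$,*

$$\Pr\big(|z_i^TW(z_i)-1|\le t\big)\le\rho t.\tag{5}$$

*The assignments $\pi(i)$ are independent, uniform on $\{1,\dots,K\}$, and independent of the data.*

We put $\kappa=\rho Cl=\rho/\lambda$, and enlarge $\rho$ if necessary so that $\kappa\ge2$.

For constant $W$, (5) is the familiar bound on the density of the margin. It makes $\mathbb Ef^P$ smooth, with condition number at most $1+\kappa/2$. Assumption 1 also covers hyperplanes that are bent by an amount $C=1/(\lambda l)$, which is the influence of one instance on the model. Section 2.3 gives examples.

### 2.2. Convergence Analysis

We begin with a lemma about one iteration.

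**Lemma 2.1.** *Let $H\succeq0$, and let $\alpha$ be feasible with $E=\operatorname{err}(\alpha)>0$. Let $\hat\Delta$ solve (4), and put*

$$D=-q(\hat\Delta),\qquad \hat g=\nabla f(\alpha)+H\hat\Delta,\qquad M=\max\{1,\|\alpha-\alpha^*\|_H^2/E\}.$$

*(a) $D\ge E/(2M)$.*

*(b) $\|\hat\Delta\|_H^2\le2D$. Every feasible $\Delta$ with $q(\Delta)\le0$ satisfies $\|\Delta\|_H^2\le8D$ and $\sum_i|\hat g_i||\Delta_i|\le2D$.*

*(c) Suppose $\Delta$ is feasible and $q(\Delta)\le-\nu D$. Put $A=\max\{1,\|Z\Delta\|^2/D\}$. The line search decreases $f$ by at least $c_0\nu^2D/A$, where $c_0=1/2$ for the exact rule and $c_0=\sigma\beta(1-\sigma)$ for the Armijo rule.*

**Proof:** (a) The direction $(\alpha^*-\alpha)/M$ is feasible. By convexity of $f$, its model value is at most $-E/M+E/(2M)$.

(b) The argument for (3), applied to (4), gives

$$q(\Delta)+D=\frac12\|\Delta-\hat\Delta\|_H^2+\sum_i|\hat g_i||\Delta_i-\hat\Delta_i|.$$

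The left side is at most $D$, both for the given $\Delta$ and for $\Delta=0$. The claims follow by the triangle inequality.

(c) Let $p=-\nabla f(\alpha)^T\Delta$, so $p\ge\nu D$. Then

$$f(\alpha)-f(\alpha+\eta\Delta)\ge\eta p-\frac{\eta^2AD}2\ge\eta p\Big(1-\frac{\eta A}{2\nu}\Big).$$

The feasible step $\eta=\nu/A\le1$ proves the claim for the exact rule. Every $\eta\le(1-\sigma)\nu/A$ passes the Armijo test, so the accepted step is at least $\beta(1-\sigma)\nu/A$. It decreases $f$ by at least $\sigma\eta p$. ■

Next we isolate the properties of the data that determine the rate. For $\Lambda\ge1$, call the partitioned data **$\Lambda$-regular** if, for all feasible $\alpha$ and all $h\ge0$,

$$\|\alpha-\alpha^*\|_{\tilde Q+I}^2\le\Lambda\operatorname{err}(\alpha),\tag{R1}$$

$$N(h)\le\Lambda(1+h/C),\qquad N(h)-N(0)\le\Lambda h/C,\tag{R2}$$

$$\sum_kN_k(h)^2\le\Lambda(1+h/C)+\frac{\Lambda^2}K(1+h/C)^2.\tag{R3}$$

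We will use one consequence of (R2) twice. Suppose $v$ vanishes on $I(0)$ and $|v_i|\le C$ for all $i$. Splitting the indices at $|g_i^*|=h$ gives $\|v\|_1\le\Lambda h+h^{-1}\sum_i|g_i^*||v_i|$. Optimizing over $h$,

$$\|v\|_1^2\le4\Lambda\sum_i|g_i^*||v_i|.\tag{6}$$

**Theorem 2.2.** *There is an absolute constant $c$ such that, under Assumption 1 and for $\delta\in(0,1/2]$, the partitioned data are $\Lambda$-regular with probability at least $1-\delta$, where*

$$\Lambda=\frac{c\,\kappa\log(\kappa/\delta)}{\delta}.\tag{7}$$

**Proof Sketch:** For the analysis only, add Gaussian noise of size $h$ to the vector $e$ in (2). Adding it one coordinate at a time shows that the expected optimal value moves by at most $\kappa h^2/4$. This bounds the Gaussian width of each sublevel set of $f$. Chaining over the random partition then bounds the radius of that set in the norm of (R1).

A union bound is needed over only $O(\log(\kappa/\delta))$ error levels. Counting arguments handle the higher levels, and the optimal face handles the lower ones. Supplementary Section A contains the full proof. ■

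Property (R1) alone gives $O(K\Lambda\log(1/\epsilon))$ rounds. The factor $K$ protects against all machines moving $w$ in the same direction. Near the optimum, however, few machines hold an instance close to the margin. Far from it, the small width of the box limits their joint movement. The line search benefits from both effects.

**Theorem 2.3.** *On $\Lambda$-regular data, Algorithm 1 satisfies, for every feasible $\alpha^0$ and every $t\ge0$,*

$$\operatorname{err}(\alpha^{t+1})\le\Big(1-\frac{c'c_0\nu^2}{\Lambda\min\{K,\Lambda\}}\Big)\operatorname{err}(\alpha^t),\tag{8}$$

*where $c'>0$ is an absolute constant. In particular, under Assumption 1, this holds with probability at least $1-\delta$ for the $\Lambda$ in (7).*

**Proof:** Use the notation of Lemma 2.1 at $\alpha=\alpha^t$, and let $d=\alpha-\alpha^*$. It suffices to show that $D/A\gtrsim E/(\Lambda\min\{K,\Lambda\})$. Lemma 2.1, (R1), and $Q\preceq KH$ give

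$$\frac DA\ge\frac E{2AM},\qquad M\le\Lambda,\qquad A\le8K.\tag{9}$$

This settles the case $K\le\Lambda$. Assume $K>\Lambda$ from now on. We must show that $D/A\gtrsim E/\Lambda^2$.

*Step 1: the curvature along $\Delta$.* Since $H_{ii}\le2$,

$$|\hat g_i-g_i^*|\le\|Zd\|+\sqrt{H_{ii}}\,\|\hat\Delta\|_H\le\theta\equiv\sqrt{2E}+2\sqrt D .$$

Hence $|g_i^*|\le2|\hat g_i|$ for $i\notin I(2\theta)$. By Lemma 2.1(b) and (6),

$$\sum_{i\notin I(2\theta)}|\Delta_i|\le4\sqrt{\Lambda D}.\tag{10}$$

At most $N(2\theta)$ machines hold an index of $I(2\theta)$. Applying Cauchy–Schwarz to these machines and (10) to the others,

$$\|Z\Delta\|\le\sqrt{8DN(2\theta)}+4\sqrt{\Lambda D}.$$

Because $|\Delta_i|\le C$, we also have $\|Z\Delta\|\le CN(2\theta)+4\sqrt{\Lambda D}$. With (R2) and $\theta^2\ge4D$, these two bounds give

$$A\lesssim\Lambda(1+\theta/C),\tag{11}$$

$$A\lesssim\Lambda^2(C+\theta)^2/D.\tag{12}$$

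*Step 2: a better bound on $M$ far from the optimum.* Put

$$\chi=\max\{1,\Lambda/\sqrt K\},\qquad \mu=\min\{1,C/\sqrt E\}.$$

We claim that

$$M\lesssim\chi+\Lambda\mu.\tag{13}$$

If $E\le C^2$, this follows from (9). Otherwise let $E_k=\sum_{i\in J_k}|g_i^*||d_i|$. Then $\sum_kE_k\le E$ by (3), and $\|d_{J_k}\|_1\le CN_k(h)+E_k/h$ for every $h>0$. By (R3),

$$\|d\|_H^2\le2\sum_k\|d_{J_k}\|_1^2\lesssim\Lambda C(C+h)+\frac{\Lambda^2}K(C^2+h^2)+\frac{E^2}{h^2}.$$

Take $h=\sqrt{E/\chi}$. Since $C,h\le\sqrt E$ and $\Lambda^2/K\le\min\{\Lambda,\chi^2\}$, the right side is $\lesssim\Lambda C\sqrt E+\chi E$. This proves (13).

*Step 3: combining the bounds.* Suppose first that $D\ge E$, so that $\theta\lesssim\sqrt D$. Use (11) if $\theta\le C$ and (12) otherwise. In both cases $A\lesssim\Lambda^2$, and so $D/A\gtrsim E/\Lambda^2$.

Now suppose that $D<E$. Then $\theta\lesssim\sqrt E$, and (11) gives $A\lesssim\Lambda/\mu$. By (9), it is enough to show that $AM\lesssim\Lambda^2$. There are three cases.

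- If $\chi\le\Lambda\mu$, then $M\lesssim\Lambda\mu$, and so $AM\lesssim\Lambda^2$.
- If $\chi>\Lambda\mu$ and $K\le\Lambda^2$, then $M\lesssim\chi=\Lambda/\sqrt K$. With $A\le8K$, we get $AM\lesssim\Lambda\sqrt K\le\Lambda^2$.
- If $\chi>\Lambda\mu$ and $K>\Lambda^2$, then $\chi=1$. Hence $M\lesssim1$ and $D\gtrsim E$. Also $\mu<1$, so $C<\sqrt E$. Now (12) gives $A\lesssim\Lambda^2$. ■

Theorem 2.2 also gives explicit rates for other dual solvers.

**Corollary 2.4.** *On $\Lambda$-regular data, the dual error is reduced by a factor $\epsilon\in(0,1/2]$ within*

*(a) $O(K\Lambda\log(1/\epsilon))$ rounds of DisDCA or DSVM-AVE;*

*(b) $O(\Lambda\log(1/\epsilon))$ epochs of single-machine dual coordinate descent with uniform sampling, in expectation;*

*(c) $O(\sqrt{K\Lambda}\log(1/\epsilon))$ rounds of the restarted fast gradient method in the norm $\|\cdot\|_H$.*

**Proof:** (a) Use $Q\preceq K\tilde Q$ and Lemma 2.1(a). DisDCA decreases $f$ by at least $D$ and has $M\le K\Lambda$. DSVM-AVE decreases $f$ by at least $D/K$ and has $M\le\Lambda$.

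(b) Take $H=\operatorname{diag}(Q)\preceq I$, so that $M\le\Lambda$. Exact minimization along a uniformly chosen coordinate decreases $f$ by $D/l$ in expectation.

(c) Suppose a convex function is $L$-smooth, and on a closed convex set its error is at least $m/2$ times the squared distance to the solutions. The restarted method then halves the error in $O(\sqrt{L/m})$ projected gradient steps (Necoara et al., 2019). In the norm $\|\cdot\|_H$ we have $L=K$ and $m=2/\Lambda$, and each step splits over the machines. ■

### 2.3. Practical Issues

Assumption 1 needs only one continuous degree of freedom per instance.

**Proposition 2.5.** *Let $z$ be a random vector in the unit ball.*

*(a) Suppose $z=ru$, where $u$ is an arbitrary random vector, $r>0$, and the conditional density of $\log r$ given $u$ is at most $\rho_0(u)$. Then (5) holds with $\rho=\max\{2,3\,\mathbb E\rho_0(u)\}$.*

*(b) Suppose $C\le1/12$ and $z$ has a continuously differentiable density $p$ on $\mathbf R^n$, with $\int|v^T\nabla p|\le V$ for all unit vectors $v$. Then (5) holds with $\rho=\max\{2,4V\}$.*

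**Proof:** Since $\rho\ge2$, we may assume $t\le1/2$.

(a) Fix $u$. By monotonicity, $u^TW(ru)$ is nondecreasing in $r$. If $r<r'$ both belong to the event in (5), it follows that $r'/r\le(1+t)/(1-t)$. So $\log r$ is confined to an interval of length at most $3t$.

(b) Take a point $z_0$ of the ball that belongs to the event, if there is one. Then $\|W(z_0)\|\ge1/2$. Let $v=W(z_0)/\|W(z_0)\|$. If $s>0$ and both $z$ and $z+sv$ are in the ball,

$$(z+sv)^TW(z+sv)-z^TW(z)\ge s(1/2-2C)-Cs\ge s/4.$$

Thus the event meets each line parallel to $v$ in a set of length at most $8t$. On such a line, $p$ is at most half the integral of $|v^T\nabla p|$ along the line. Integrating over the lines gives $4Vt$. ■

In (a), the directions may be discrete, sparse, or repeated, and the dimension is arbitrary. For example, take any data set in the unit ball and multiply each instance by an independent uniform factor in $[1-s,1]$, where $0<s<1$. Then one can take $\rho=3/s$.

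The algorithm does not need to know $\rho$ or $\Lambda$, and it can be stopped by the duality gap. Starting from $\alpha^0=0$, we have $\operatorname{err}(\alpha^0)=f^P(w^*)\le Cl$. Both $w^t$ and $w^*$ lie in the ball of radius $Cl$, where $f^P$ is $2Cl$-Lipschitz. By (3),

$$f^P(w^t)+f(\alpha^t)\le\operatorname{err}(\alpha^t)+2Cl\sqrt{2\operatorname{err}(\alpha^t)}.$$

For $\epsilon\le1/2$, the relative duality gap $(f^P(w^t)+f(\alpha^t))/(Cl)$ therefore falls below $\epsilon$ after

$$O\Big(\frac{\Lambda\min\{K,\Lambda\}}{c_0\nu^2}\,\log\frac{1+1/\lambda}{\epsilon}\Big)$$

rounds. Independence of $l$ refers to fixed $\lambda$. If $C$ is fixed instead, then $\kappa$ grows with $l$, and Theorem 4.2 shows that the contraction factor can indeed deteriorate.

## 3. Related Works

The closest work is Lee & Roth (2015), whose algorithm we analyze. Their proof uses the global error bound of Wang & Lin (2014). Lee & Wright (2019) and Lee & Chang (2020) treat inexact sub-problems and more general objectives, taking a growth or error-bound constant as given. Our inexactness condition follows this line of work, and parts (a) and (c) of Lemma 2.1 are standard there. The new parts are the bound on the growth constant and the proof that the line search removes the dependence on $K$.

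For the hinge loss, Ma et al. (2015) give an $O(1/(\lambda\epsilon))$ bound, and Zheng et al. (2017) accelerate such methods. These guarantees need no distributional assumption, but they are polynomial in $1/\epsilon$. Shalev-Shwartz & Zhang (2013) refine the analysis of dual coordinate ascent by counting instances near the margin. We use that idea in (6).

Recent work gives instance-dependent rates. Gladin & Ibodova (2026) build growth certificates for cyclic coordinate descent from the identity (3). They also exhibit two-instance SVMs with arbitrarily slow contraction, which shows the need for some assumption on the data. Chaudhry et al. (2026) express the asymptotic rate through the kernel sub-matrix of the support vectors. Our bound is global, and it is stated in terms of the distribution instead of the solution of the sampled problem.

The smoothness of the population hinge risk is well known in statistics (Koo et al., 2008). For other estimators, statistical assumptions have been used to prove linear convergence down to the statistical error (Agarwal et al., 2012). In contrast, (8) continues to hold at scales where individual kinks of the loss matter.

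Smoothed analysis (Spielman & Teng, 2004) has produced linear rates for zero-sum games with constants polynomial in the dimensions (Anagnostides & Sandholm, 2024). It has also been applied to randomly perturbed convex functions (Cortild & Cartis, 2026). A polynomial dependence on the dimension of (2) would be a dependence on $l$, which is what we need to avoid.

Our probabilistic argument draws on known techniques. Exposing one instance at a time is in the spirit of isolation lemmas (Beier & Vöcking, 2006) and algorithmic stability (Bousquet & Elisseeff, 2002). We also use Lindeberg's replacement method and Talagrand's comparison theorem.

## 4. Lower Bounds

We now show that the contraction factor in (8) is essentially sharp and that fixed steps do not achieve it. All sub-problems in this section are solved exactly. Part (b) of the next lemma is the classical worst case of steepest descent.

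**Lemma 4.1.** *Suppose $S=\{i:0<\alpha_i^*<C\}$ is nonempty, $Q_S\succ0$, and $g_i^*\ne0$ for $i\notin S$.*

*(a) Let $\mu_0$ be the smallest eigenvalue of $\tilde Q_S^{-1}Q_S$. From some nonoptimal feasible point, every iteration of DisDCA multiplies the error by $(1-\mu_0/K)^2$.*

*(b) Let $\mu_1<\mu_2$ be eigenvalues of $H_S^{-1}Q_S$. From some nonoptimal feasible point, every iteration of Algorithm 1 with exact line search multiplies the error by*

$$\Big(\frac{\mu_2-\mu_1}{\mu_2+\mu_1}\Big)^2\ge1-\frac{4\mu_1}{\mu_2}.$$

**Proof:** Let $d=\alpha-\alpha^*$ be small and supported on $S$. For either method, the direction with $\Delta_S=-H_S^{-1}Q_Sd_S$ and zeros elsewhere satisfies the optimality conditions of (4). These conditions are strict outside $S$, and $H_S\succ0$, so it is the unique solution.

For (a), take $d_S$ to be an eigenvector for $\mu_0$. Each iteration multiplies it by $1-\mu_0/K$.

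For (b), take $H_S$-orthonormal eigenvectors $v_1,v_2$, and let $d_S=s(v_1/\mu_1\pm v_2/\mu_2)$ with $s$ small. Then $\Delta_S=-s(v_1\pm v_2)$, and the exact step is $2/(\mu_1+\mu_2)$. The next $d_S$ has the same form, with the sign reversed and $s$ multiplied by $(\mu_2-\mu_1)/(\mu_2+\mu_1)$. In both parts the error is $\|Zd\|^2/2$. ■

**Theorem 4.2.** *For every sufficiently large $l$, there is a distribution of i.i.d. instances that satisfies Assumption 1 with $C=11$ and $\rho=30$, so that $\kappa=330\,l$, and has the following property. For every $K\ge2$, with probability at least $1/40$:*

*(a) From some nonoptimal feasible point, every iteration of Algorithm 1 with exact line search multiplies the error by at least $1-64/(l\min\{K,l-2\})$.*

*(b) From some nonoptimal feasible point, every iteration of DisDCA multiplies the error by at least $1-2/(lK)$.*

**Proof:** Let $\gamma=1/l$. Take unit vectors $u_+,u_-$ with $u_+^Tu_-=1-\gamma$. Take orthonormal vectors $a_0,a_1,\dots,a_{l^3}$ orthogonal to both. Each instance is drawn as follows.

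- With probability $1/l$ each, it is $ru_+$ or $ru_-$, with $r$ uniform on $[1-\gamma/4,1]$.
- Otherwise it is $r(sa_0+a_j)/\sqrt2$, where $r\in[1/2,1]$, $s\in\{-1,1\}$, and $j\in\{1,\dots,l^3\}$ are independent and uniform.

Here $\mathbb E\rho_0\le(2/l)(4l)+2=10$, so Proposition 2.5(a) gives $\rho=30$.

With probability tending to $\exp(-2)$, there is exactly one instance in each of the directions $u_\pm$. Condition on this event, and call the other $m=l-2$ instances ordinary. Let $m_k$ be the number of ordinary instances on machine $k$, and put $b_i=1/r_i$. The following events are independent.

- The ordinary instances have distinct indices $j$, and $|\sum s_ib_i|\le(m+1)/2$. The probability tends to $1$ by a union bound and Chebyshev's inequality.
- The two special instances lie on different machines. The probability is at least $1/2$.
- $\sum_km_k^2\le2(m+m^2/K)$. The probability is at least $1/2$ by Markov's inequality.

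For large $l$, all of this happens with probability at least $1/40$. In that case $Q\succ0$.

We solve $Q\alpha=e$ in the variables $\xi_i=r_i\alpha_i$. For the special pair,

$$\xi_++\xi_-=\frac{b_++b_-}{2-\gamma}\in[1,8/3],\qquad|\xi_+-\xi_-|=\frac{|b_+-b_-|}\gamma\le\frac13 .$$

So $\alpha_\pm\in[1/3,2]$. For the ordinary instances, $\frac12(I+ss^T)\xi=b$, which gives

$$\xi_i=2\Big(b_i-\frac{s_i\,s^Tb}{m+1}\Big)\in[1,5].$$

So $\alpha_i\in[1,10]$. The optimum is therefore interior, and Lemma 4.1 applies.

Take $d$ with entries $(b_+,-b_-)$ on the special pair and zero elsewhere. Then $\|d\|_Q^2=2\gamma$ and $\|d\|_{\tilde Q}^2=2$. So the smallest eigenvalues of $\tilde Q^{-1}Q$ and $H^{-1}Q$ are at most $1/l$.

Next take $d_i=s_ib_i$ on the ordinary instances and zero elsewhere. Then $\|d\|_Q^2\ge m^2/2$ and

$$\|d\|_H^2\le\sum_km_k^2+4m\le6m+2m^2/K.$$

So the largest eigenvalue of $H^{-1}Q$ is at least $\min\{K,m\}/16$. Both claims follow from Lemma 4.1. ■

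The last result keeps $\lambda$ and $\rho$ fixed while $l$ and $K$ grow.

**Theorem 4.3.** *For every $l$ divisible by $100$, there is a one-dimensional data model that satisfies Assumption 1 with $\lambda=1/3$ and $\rho=30$, such that for every $K\ge2$:*

*(a) DSVM-AVE started at $0$ has $\operatorname{err}(\alpha^t)\ge\frac12(1-1/K)^t$.*

*(b) With probability at least $1/400$, DisDCA has a nonoptimal starting point from which every iteration multiplies the error by $(1-1/K)^2$, while Algorithm 1 with exact line search contracts the error by an absolute constant factor at every feasible point.*

**Proof:** We have $C=3/l$. Let $l/100$ of the $z_i$, called probes, be uniform on $[1/2,1]$. Let the others be uniform on $[0.45,0.5]$. Proposition 2.5(a) gives $\rho=30$.

Even after deleting any set of probes, the primal solution is at most $C\sum_iz_i\le1.515$. Hence every non-probe has loss at least $0.2$ and dual variable $C$. In turn, the solution is at least $1.3$.

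(a) The affine function $L(\alpha)=(g^*)^T(\alpha-\alpha^*)$ is nonnegative on the box and is at most $\operatorname{err}(\alpha)$. DSVM-AVE averages $\alpha^t$ with a feasible point of weight $1/K$. So $L(\alpha^{t+1})\ge(1-1/K)L(\alpha^t)$. Finally, $L(0)=C\sum_i(1-z_iw^*)_+\ge1/2$.

(b) For probes $i\ne j$, let $w_i$ be the primal solution without $i$, and $w_{ij}$ the solution without $i$ and $j$. By Lemma A.1, $w_{ij}\le w_i\le w_{ij}+C$. Since $z_j$ is independent of $w_{ij}\ge1$,

$$\Pr\big(1/z_j\in[w_i,w_i+C]\big)\le\Pr\big(1/z_j\in[w_{ij},w_{ij}+2C]\big)\le4C.$$

So with probability at least $1-4Cl/100=0.88$, the loss of the instances other than $i$ has no kink in $[w_i,w_i+C]$. On this event, which is independent of $z_i$, Lemma A.1 gives $w^*=w_i+\alpha_i^*z_i$.

Suppose also that $1/(w_i+C/2)<z_i<1/w_i$. Then neither $\alpha_i^*=0$ nor $\alpha_i^*=C$ satisfies the optimality conditions. This interval lies in $[1/2,1]$ and has length at least $C/8$. Hence $\Pr(0<\alpha_i^*<C)\ge0.22\,C$.

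Almost surely the $z_i$ are distinct, so at most one instance lies on the margin. Summing over the probes, Lemma 4.1 applies with $|S|=1$ and $\mu_0=1$ with probability at least $0.22\,Cl/100>1/200$. Intersect this event with that of Theorem 2.3 for $\delta=1/400$. ■

## 5. Conclusions

On random data, the dual of the hinge-loss SVM has a growth constant governed by the margin density and the regularization. With a line search, the block-diagonal method then needs a number of rounds that is bounded independently of the sample size, the dimension, and the number of machines. Its fixed-step counterparts lose a factor that grows with the number of machines.

The results have three limitations. The upper and lower bounds differ by up to a factor $\log^2\kappa$ at fixed failure probability. Apart from Theorem 4.3(a), the lower bounds use chosen starting points. Finally, we do not know whether (5) for constant maps alone implies a rate polynomial in $\kappa$.

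## Supplementary Materials

## A. Proof of Theorem 2.2

Assumption 1 is in force throughout. Note that $\alpha^*$ and $g^*$ do not depend on the partition.

### A.1. Leaving Instances Out

For $b\in\mathbf R^l$, $T\subseteq\{1,\dots,l\}$, and $u\in\mathbf R^n$, define

$$\phi(b)=\max_{\alpha\in[0,C]^l}\ b^T\alpha-\frac12\|Z\alpha\|^2,$$

$$w_{T,b}(u)=\arg\min_w\ \frac12\|w-u\|^2+C\sum_{j\notin T}(b_j-z_j^Tw)_+ .$$

For $a\in[0,C]$, let $m_{i,b}(a)=z_i^Tw_{\{i\},b}(az_i)$. This is the margin of instance $i$ when its dual variable is fixed at $a$ and the others are optimized.

**Lemma A.1.** *The map $w_{T,b}$ is monotone and $1$-Lipschitz, and it does not depend on the instances in $T$. If $\alpha$ maximizes the objective of $\phi(b)$ over the coordinates outside $T$, then $Z\alpha=w_{T,b}(Z_T\alpha_T)$. Moreover, for fixed $b$ and $a\in[0,C]$,*

$$\Pr\big(|m_{i,b}(a)-1|\le t\big)\le\rho t.\tag{14}$$

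**Proof:** The first claim holds because $w_{T,b}$ is the proximal map of a convex function.

For the second, let $w=Z\alpha$. Optimality says that, for $j\notin T$, $\alpha_j/C$ is a subgradient of $(\cdot)_+$ at $b_j-z_j^Tw$. Together with $w-Z_T\alpha_T=\sum_{j\notin T}\alpha_jz_j$, this is the optimality condition that defines $w_{T,b}(Z_T\alpha_T)$.

For (14), condition on the other instances and apply (5) to $W(z)=w_{\{i\},b}(az)$. ■

In particular, writing $m_i=m_{i,e}$,

$$g_i^*=m_i(\alpha_i^*)-1,\qquad\|w^*-w_{T,e}(0)\|\le C|T|.\tag{15}$$

**Lemma A.2.** *Let $G$ be a standard Gaussian vector in $\mathbf R^l$, independent of everything else. For every $h>0$,*

$$\mathbb E[\phi(e+hG)-\phi(e)]\le\kappa h^2/4.$$

**Proof:** Fix $i$ and a vector $b$ with $b_i=1$. Let $b(t)$ be $b$ with its $i$-th entry replaced by $1+t$. Define

$$F(a)=\min\Big\{\frac12\|Z\alpha\|^2-\sum_{j\ne i}b_j\alpha_j:\ \alpha\in[0,C]^l,\ \alpha_i=a\Big\}.$$

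By Lemma A.1, all minimizers have the same $Z\alpha$. Danskin's theorem then gives $F'(a)=m_{i,b}(a)$, which is continuous and nondecreasing. Therefore

$$\phi(b(t))=\max_{0\le a\le C}\{(1+t)a-F(a)\}=-F(0)+\int_0^C\big(1+t-m_{i,b}(a)\big)_+\,da.$$

Using $(y+t)_++(y-t)_+-2y_+=(|t|-|y|)_+$, we obtain

$$\phi(b(t))+\phi(b(-t))-2\phi(b)=\int_0^C\big(|t|-|m_{i,b}(a)-1|\big)_+\,da.$$

By (14), the integrand has expectation at most $\int_0^{|t|}\rho s\,ds=\rho t^2/2$.

Now let $b^{(i)}=e+h(G_1,\dots,G_i,0,\dots,0)$. Condition on $G$, and apply the bound above with $b=b^{(i-1)}$ and $t=hG_i$. Since $G_i$ is symmetric,

$$\mathbb E\big[\phi(b^{(i)})-\phi(b^{(i-1)})\big]\le\rho Ch^2/4.$$

Summing over $i$ completes the proof. ■

### A.2. A Single Sublevel Set

For $E>0$, define

$$B_E=\{\alpha-\alpha^*:\ \alpha\in[0,C]^l,\ \operatorname{err}(\alpha)\le E\},\qquad R(E)=\max_{d\in B_E}\|d\|_{\tilde Q+I}^2 .$$

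We use two known results.

*Hoeffding's inequality in Hilbert space* (Pinelis, 1994, Theorem 3.5). If $\zeta_i$ are independent mean-zero random vectors with $\|\zeta_i\|\le1$, then

$$\Pr\Big(\Big\|\sum_id_i\zeta_i\Big\|>s\|d\|\Big)\le2\exp(-s^2/2).$$

*Talagrand's comparison theorem* (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Let $B\subset\mathbf R^l$ be compact with $0\in B$, and let $\omega=\mathbb E\max_{d\in B}G^Td$. Let $(V_d)_{d\in B}$ be a continuous process with $V_0=0$, such that

$$\Pr\big(|V_d-V_{d'}|>s\|d-d'\|\big)\le2\exp(-s^2/2)$$

for all $d,d'\in B$ and $s>0$. Then $\max_B|V_d|\lesssim\omega+s\operatorname{diam}B$ with probability at least $1-2\exp(-s^2)$.

Since $0\in B$, we have $\omega\ge\mathbb E(G^Td)_+\ge\|d\|/3$ for every $d\in B$. So the theorem implies $\mathbb E\max_B|V_d|^4\lesssim\omega^4$.

**Lemma A.3.** *For all fixed $E,s>0$, we have $\Pr(R(E)>sE)\lesssim\kappa/s$.*

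**Proof:** Let $\omega=\mathbb E_G\max_{d\in B_E}G^Td$, which is a function of the data. Since $\mathbb E_GG^T\alpha^*=0$,

$$\Psi(h)\equiv\mathbb E_G\,\phi(e+hG)-\phi(e)=\mathbb E_G\max_{\alpha\in[0,C]^l}\big\{hG^T(\alpha-\alpha^*)-\operatorname{err}(\alpha)\big\}.$$

Hence $\Psi(h)\ge\max\{0,h\omega-E\}$. Take $h=2\sqrt{E/s}$. If $\omega^2>sE$, then $\Psi(h)>E$. Lemma A.2 and Markov's inequality give

$$\Pr(\omega^2>sE)\le\kappa/s\qquad\text{for all }s>0.\tag{16}$$

Now condition on the data. Let $\zeta_i\in(\mathbf R^n)^K$ have $k$-th block $(\mathbf 1\{\pi(i)=k\}-1/K)z_i$. These vectors are independent, have mean zero, and have norm at most $1$. The process $V_d=\|\sum_id_i\zeta_i\|$ satisfies

$$|V_d-V_{d'}|\le V_{d-d'},\qquad\|d\|_{\tilde Q}^2=V_d^2+\|Zd\|^2/K.$$

Let $Y=\max_{d\in B_E}(V_d^2+\|d\|^2)$. By (3), $R(E)\le Y+2E$. The two cited results give $\mathbb E_\pi Y^2\le c_1^2\omega^4$ for an absolute constant $c_1$. By Markov's inequality over the partition, and then (16),

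$$\Pr(Y>sE)\le\mathbb E\min\Big\{1,\frac{c_1^2\omega^4}{s^2E^2}\Big\}=\int_0^1\Pr\Big(\omega^2>\frac{sE\sqrt v}{c_1}\Big)dv\le\frac{2c_1\kappa}s.$$

For $s\ge4$, the event $R(E)>sE$ implies $Y>sE/2$, which proves the claim. For $s<4$, the claim is trivial because $\kappa\ge2$. ■

### A.3. Counting Instances near the Margin

Let $\delta\le1/4$, $L=\log(\kappa/\delta)$, and $h_0=\delta C/\kappa$. We prove regularity with failure probability $8\delta$. Replacing $\delta$ by $\delta/8$ then gives Theorem 2.2.

*Strict complementarity.* By (14), except with probability $2\rho lh_0=2\delta$,

$$|m_i(0)-1|>h_0\quad\text{and}\quad|m_i(C)-1|>h_0\qquad\text{for all }i.$$

On this event, (15) and optimality show that $S\equiv I(0)$ satisfies

$$0<\alpha_i^*<C\ \text{ for }i\in S,\qquad|g_i^*|>h_0\ \text{ for }i\notin S.\tag{17}$$

*All instances near the margin.* Fix an integer $p\ge2$ and a set $T$ of $p$ indices. If $T\subseteq I(pC)$, then (15) gives $|z_i^Tw_{T,e}(0)-1|\le2pC$ for all $i\in T$. Conditional on the instances outside $T$, these $p$ events are independent. By (5), each has probability at most $2\rho pC$. Hence

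$$\mathbb E\binom{N(pC)}p\le\frac{l^p}{p!}(2\rho pC)^p\le(6\kappa)^p.$$

Since $\binom Np\ge(N/p)^p$ for $N\ge p$, Markov's inequality gives

$$\Pr\big(N(pC)\ge6\kappa p/\sqrt\delta\big)\le\delta^{p/2}.$$

The sum over $p\ge2$ is at most $2\delta$. Taking $p=\max\{2,\lceil h/C\rceil\}$, we conclude that, except with probability $2\delta$,

$$N(h)\le\frac{12\kappa}{\sqrt\delta}(1+h/C)\qquad\text{for all }h\ge0.\tag{18}$$

*Instances near but not on the margin.* If $g_i^*\ne0$, then $\alpha_i^*\in\{0,C\}$. By (14) and (15),

$$\mathbb E[N(h)-N(0)]\le2\kappa h/C.$$

Apply Markov's inequality at the $O(L)$ values $h=2^{-j}C$, $0\le j\le\lceil\log_2(\kappa/\delta)\rceil$, and use the monotonicity of $N$. Except with probability $\delta$,

$$N(h)-N(0)\lesssim\frac{\kappa L}\delta\cdot\frac hC\qquad\text{for }h_0\le h\le C.$$

The same bound holds for $h<h_0$ by (17), and for $h>C$ by (18).

*Instances that share a machine.* Condition on the data, and order the instances by $|g_i^*|$, breaking ties by index. For $j\ge2$, let $U_j$ be the fraction of pairs among the first $j$ instances that lie on the same machine. These are U-statistics of i.i.d. assignments, so they form a nonnegative reverse martingale with mean $1/K$ (Serfling, 1980, Chapter 5). By Doob's inequality, $\max_jU_j\le1/(\delta K)$ except with probability $\delta$. Each $I(h)$ is an initial segment of the order, so

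$$\sum_kN_k(h)^2\le N(h)+\frac{N(h)^2}{\delta K}\qquad\text{for all }h\ge0.$$

Combining these bounds with (18), properties (R2) and (R3) hold with a constant $\Lambda_0=c_2\kappa L/\delta$, where $c_2$ is absolute. The failure probability so far is at most $6\delta$.

### A.4. Growth at Every Error Level

Let $s=c_3\kappa L/\delta$, with $c_3$ a sufficiently large absolute constant. There are $O(L)$ powers of two in the interval $[h_0^2,\,2\Lambda_0C^2]$. By Lemma A.3, except with probability $\delta$,

$$R(E)\le sE\qquad\text{at each of these values of }E.\tag{19}$$

By Lemma A.3 and Fatou's lemma, except with a further probability $\delta$,

$$\liminf_{j\to\infty}2^jR(2^{-j})\le s.\tag{20}$$

Assume (19), (20), and all the events of Section A.3. Write $\hat H=\tilde Q+I$, and note that $\|v\|_{\hat H}\le\sqrt2\|v\|_1$ for every $v$.

We first control the optimal face. Let $v$ be supported on $S$, with $\|Zv\|\le1$. By (17) and (3), $\sqrt E\,v\in B_E$ for all sufficiently small $E$. So (20) gives $\|v\|_{\hat H}^2\le s$. By homogeneity,

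$$\|v\|_{\hat H}^2\le s\|Zv\|^2\qquad\text{for every }v\text{ supported on }S.\tag{21}$$

Now take any feasible $\alpha$, and let $E=\operatorname{err}(\alpha)$. Write $\alpha-\alpha^*=d=d'+d''$, where $d'$ is supported on $S$ and $d''$ vanishes on $S$.

*Case $E\ge\Lambda_0C^2$.* By (R2), $\|d'\|_1\le C\Lambda_0\le\sqrt{\Lambda_0E}$. By (6) and (3), $\|d''\|_1\le2\sqrt{\Lambda_0E}$. Hence $\|d\|_{\hat H}^2\le18\Lambda_0E$.

*Case $h_0^2<E<\Lambda_0C^2$.* Apply (19) at a power of two in $[E,2E]$. This gives $\|d\|_{\hat H}^2\le2sE$.

*Case $E\le h_0^2$.* By (17) and (3), $\|d''\|_1\le E/h_0\le\sqrt E$. Therefore

$$\|Zd'\|\le\|Zd\|+\|d''\|_1\le3\sqrt E.$$

By (21), $\|d\|_{\hat H}\le3\sqrt{sE}+\sqrt{2E}$.

In every case, $\|d\|_{\hat H}^2\lesssim(\kappa L/\delta)E$. This is (R1). Properties (R2) and (R3) remain true when their constant is increased, and the total failure probability is at most $8\delta$. This proves Theorem 2.2. ■
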